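# The number of particles needed for joint smoothing in the extreme norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerber and Chopin (2017) proved that sequential quasi-Monte Carlo (SQMC) estimates the joint smoothing distribution of a state-space model consistently in the extreme norm, that is, uniformly over boxes in path space. Their time horizon $T$ is fixed. We study how the number of particles must grow with $T$. For strongly mixing models on $[0,1)^d$, their plug-in estimate needs at least of order $T$ particles if the potentials are uniformly bounded above and below. For the same models, the least number of particles per time step with which any approximation reaches error $\varepsilon$ is asymptotic to $(d/e)\,\varepsilon^{-1}\log T$, as $T\to\infty$ and then $\varepsilon\to0$. If the model is also uniformly smooth, a change of proposal makes SQMC consistent with $\log T$ particles, up to a power of $\log\log T$. Without mixing, we construct smooth models, depending on $T$, for which every approximation needs $T^{1-o(1)}$ particles to reach any fixed error below $1/2$. For $d=1$ and fixed error, $o(T)$ particles always suffice.

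## 1 Introduction

In a state-space model, the smoothing distribution is the law of the hidden trajectory $\mathbf x_{0:T}$ given the observations. The mass it gives to a box $B_0\times\dots\times B_T$ is the posterior probability that the trajectory stays in a prescribed band at all times. The extreme norm is the largest error over such boxes, so it controls the coverage of all simultaneous credible bands at once.

Gerber and Chopin (2017) showed that the SQMC algorithm of Gerber and Chopin (2015), combined with the backward decomposition, is consistent in this norm as the number of particles $N$ grows with $T$ fixed. Their experiments, however, use 400 time steps and either 256 or 1024 particles. It is therefore natural to ask for which pairs $(N,T)$ such a result can hold.

Discrepancy theory suggests that $N$ should be linear in $T$. Every law on the path space can be approximated within $\varepsilon$ by $O(dT/\varepsilon^2)$ trajectories (Heinrich et al., 2001; Aistleitner and Dick, 2014). For the uniform law and small $\varepsilon$, at least of order $dT/\varepsilon$ equally weighted trajectories are needed (Hinrichs, 2004). But $N$ particles per time step span $N^{T+1}$ trajectories, and the plug-in estimate of Gerber and Chopin uses all of them, so this lower bound does not apply to it.

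This paper gives bounds that apply to all approximations with $N$ particles per time step.

- For strongly mixing models, the optimal number of particles is logarithmic in $T$. We find its constant for every $\varepsilon<1/2$ when $d=1$, and as $\varepsilon\to0$ for every $d$. The constant does not depend on the model.
- For these models, the plug-in estimate needs at least linearly many particles if the potentials are uniformly bounded above and below. For uniformly smooth models, an explicit proposal removes nearly all of this exponential gap.
- Without mixing, the worst case is $T^{1-o(1)}$ particles, and yet it is $o(T)$ when $d=1$. The two bounds come from Ruzsa–Szemerédi graphs and from the regularity lemma.

The closest earlier construction is the non-equidistant grid of Doerr, Gnewuch and Srivastav (2005). It brackets the volumes of anchored boxes in dimension $s$ with $O(\varepsilon^{-1}\log s)$ values per axis. This gives the order of our upper bound for independent univariate states, and we borrow the idea of refining a grid towards the boundary. We know of no earlier matching lower bound, nor of a result of this kind for a particle algorithm.

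Time-uniform bounds are known for marginal smoothing distributions (Douc et al., 2011). Del Moral and Gerber (2026) show, under their assumptions, that a particle filter needs of order $\log T$ particles to approximate all the filtering distributions up to time $T$ in Kolmogorov distance. That logarithm is caused by random fluctuations, and it disappears for SQMC in the example of Gerber (2025). The logarithm found here concerns the joint law, and no choice of particles or weights removes it.

Section 2 fixes the notation, and Section 3 contains estimates that are uniform in $T$. Section 4 determines the optimal number of particles for mixing models, Section 5 treats SQMC, and Section 6 treats models without mixing. Section 7 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Model and related notations

Let $\mathcal X=[0,1)^d$, let $\lambda$ be Lebesgue measure, and write $n=T+1$. A Feynman–Kac model consists of an initial density $m_0$, transition densities $m_t$ and potentials $G_t$. Put $q_t=m_tG_t$. The smoothing distribution is
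$$
\widetilde{\mathbb Q}_T(d\mathbf x_{0:T})\propto q_0(\mathbf x_0)\prod_{t=1}^Tq_t(\mathbf x_{t-1},\mathbf x_t)\,d\mathbf x_{0:T},
$$
and the filtering distribution $\mathbb Q_t$ is the last marginal of $\widetilde{\mathbb Q}_t$. Both depend only on the $q_t$, so the proposal $m_t$ is at the user's disposal. We write $\mathbb P$ and $\mathbb E$ for probability and expectation under $\widetilde{\mathbb Q}_T$.

We consider two assumptions, in which $A\ge1$ does not depend on $t$.

**(A1)** (Strong mixing.) $A^{-1}\le q_t\le A$.

**(A2)** (Uniform smoothness.) On the closure of its domain, $q_t$ has continuous partial derivatives up to order $d+1$, bounded by $A$ in absolute value.

The letter $C$ denotes constants that depend only on $d$ and $A$. Put $\kappa=A^4$. Under (A1), the conditional density of $\mathbf x_t$ given all the other states lies in $[\kappa^{-1},\kappa]$. By averaging, this remains true given any subset of the other states.

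For each of the $2d$ faces $f$ of the cube, $\delta_f(\mathbf x)$ is the distance from $\mathbf x$ to $f$. We write $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$.

### 2.2 Extreme norm and particle approximations

A box is a product of intervals. The extreme norm of a signed measure is $\|\mu\|_{\mathrm E}=\sup_B|\mu(B)|$, where $B$ ranges over boxes. By dominated convergence, it is enough to consider closed boxes. The discrepancy $D(\mathbf u^{1:N})$ of a point set is the extreme distance between its empirical measure and $\lambda$.

An *$N$-particle approximation* is a probability measure $\nu$ concentrated on $S_0\times\dots\times S_T$, where each $S_t\subset\mathcal X$ has at most $N$ elements, called the particles at time $t$. No other restriction is placed on $\nu$. Define
$$
N(T,\varepsilon)=\min\{N:\ \|\nu-\widetilde{\mathbb Q}_T\|_{\mathrm E}\le\varepsilon\text{ for some $N$-particle approximation }\nu\}.
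$$
A lower bound on $N(T,\varepsilon)$ thus applies to every realisation of every algorithm that returns such a measure. Our lower bounds use the following observation: for boxes $B^-\subset B^+$,
$$
\big|\mathbb P(B^+\setminus B^-)-\nu(B^+\setminus B^-)\big|\le2\|\nu-\widetilde{\mathbb Q}_T\|_{\mathrm E}.\tag{1}
$$

### 2.3 Sequential quasi-Monte Carlo

At time $0$, SQMC maps a point set $\mathbf u_0^{1:N}\subset[0,1)^d$ through the inverse Rosenblatt transform of $m_0$, and weights the resulting particles by $G_0$.

At time $t\ge1$ it uses points $\mathbf u_t^k=(u_t^k,\mathbf v_t^k)\in[0,1)^{d+1}$. The previous particles are sorted along the Hilbert curve (in increasing order if $d=1$), and the ancestor $\hat{\mathbf x}_{t-1}^k$ is found by inverting their cumulative weights at $u_t^k$. The inverse Rosenblatt transform of $m_t(\hat{\mathbf x}_{t-1}^k,\cdot)$ maps $\mathbf v_t^k$ to the new particle $\mathbf x_t^k$. Its normalised weight is $W_t^k\propto G_t(\hat{\mathbf x}_{t-1}^k,\mathbf x_t^k)$. We denote the resulting weighted empirical measure by $\widehat{\mathbb Q}_t^N$.

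Let $g_{t,\mathbf y}=q_{t+1}(\cdot,\mathbf y)$ for $t<T$, and $g_{T,\mathbf y}=1$. Define the backward kernels
$$
K_t\varphi(\mathbf y)=\frac{\mathbb Q_t(g_{t,\mathbf y}\varphi)}{\mathbb Q_t(g_{t,\mathbf y})},\qquad
\widehat K_t\varphi(\mathbf y)=\frac{\widehat{\mathbb Q}^N_t(g_{t,\mathbf y}\varphi)}{\widehat{\mathbb Q}^N_t(g_{t,\mathbf y})}.
$$
Drawing $\mathbf x_T,\dots,\mathbf x_0$ successively from $K_T,\dots,K_0$ gives the law $\widetilde{\mathbb Q}_T$. Using $\widehat K_T,\dots,\widehat K_0$ gives the *plug-in estimate* $\widetilde{\mathbb Q}_T^N$ of Gerber and Chopin (2017, Theorem 2). It is an $N$-particle approximation, and its value on a box can be computed in $O(TN^2)$ operations.

## 3 Preliminary results

### 3.1 Exits from a product set

Let $B=B_0\times\dots\times B_T$, where the $B_t\subset\mathcal X$ are measurable, and put $p_t=\mathbb P(\mathbf x_t\notin B_t)$. Define
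$$
\psi_0=1,\qquad\psi_{t+1}=K_t(\mathbf 1_{B_t}\psi_t).
$$
For $t\le T$, $\psi_t(\mathbf x)$ is the probability that $\mathbf x_s\in B_s$ for all $s<t$, given $\mathbf x_t=\mathbf x$. Moreover $\psi_{T+1}=\mathbb P(B)$. The next two lemmas are proved in Appendix A.1.

**Lemma 1.** *Under (A1),*
$$
\sum_{t=0}^T\lambda(B_t^c)\sup\psi_t\le\kappa^3,\qquad\sum_{t=0}^T\operatorname{osc}\psi_t\le\kappa^5.
$$

Neither bound depends on $T$ or on $B$. A first consequence is a version of the classical Poisson approximation for rare exceedances.

**Lemma 2.** *Under (A1), with $\Sigma=\sum_tp_t$,*
$$
|\mathbb P(B)-e^{-\Sigma}|\le C\max_tp_t,\qquad\mathbb P(B)\le e^{-\Sigma/\kappa^2}.
$$

### 3.2 Backward decomposition

For a non-empty box $R\subset\mathcal X$, let $\ell(R)=\min_f\sup_{\mathbf x\in R}\delta_f(\mathbf x)$. This is the width of the thinnest boundary slab containing $R$, so $\lambda(R)\le\ell(R)\le1$. For a signed measure on $\mathcal X$, define the weighted extreme norm
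$$
\|\mu\|_T=\sup_R\frac{|\mu(R)|}{\ell(R)+1/n}.
$$
This norm gives a version of Theorem 2 of Gerber and Chopin (2017) in which errors do not accumulate over time. See Appendix A.2 for a proof.

**Theorem 1.** *Under (A1) and (A2), for all $T$ and all probability measures $\widehat{\mathbb Q}_t^N$ on $\mathcal X$,*
$$
\|\widetilde{\mathbb Q}_T^N-\widetilde{\mathbb Q}_T\|_{\mathrm E}\le C\max_{0\le t\le T}\|\widehat{\mathbb Q}_t^N-\mathbb Q_t\|_T.
$$

## 4 The optimal number of particles for mixing models

For $r>1$, put
$$
\Psi(r)=\tfrac12\max_{S\ge0}\big(e^{-S}-e^{-rS}\big)=\tfrac12(1-r^{-1})\,r^{-1/(r-1)}.
$$
This function increases continuously from $0$ to $1/2$, and $\Psi(r)\sim(\log r)/(2e)$ as $r\downarrow1$. For $\varepsilon\in(0,1/2)$, let $r_\varepsilon=\Psi^{-1}(\varepsilon)$.

**Theorem 2.** *Assume (A1).*

1. *For all $T,N\ge1$, every $N$-particle approximation $\nu$ satisfies*
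$$
\|\nu-\widetilde{\mathbb Q}_T\|_{\mathrm E}\ge\frac1{32\kappa^2}\min\Big\{1,\frac{\log(T+1)}{N+1}\Big\}.
$$
2. *For every $\varepsilon\in(0,1/2)$,*
$$
\frac2{\log r_\varepsilon}\le\liminf_{T\to\infty}\frac{N(T,\varepsilon)}{\log T}\le\limsup_{T\to\infty}\frac{N(T,\varepsilon)}{\log T}\le\frac{2d}{\log r_\varepsilon}.
$$
*In particular, $N(T,\varepsilon)\sim2\log T/\log r_\varepsilon$ when $d=1$.*
3. *For every $d$,*
$$
\lim_{\varepsilon\to0}\liminf_{T\to\infty}\frac{\varepsilon N(T,\varepsilon)}{\log T}=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac{\varepsilon N(T,\varepsilon)}{\log T}=\frac de.
$$

See Appendix A.3 for a proof. The logarithm has a simple source. Removing a tail of probability $p$ at $1/p$ different times gives a box whose probability is close to $1/e$. The particles must therefore resolve the tails, in relative terms, at every scale between $1/T$ and $1$. Part 3 shows that, to first order in $\varepsilon$, nothing is gained by letting one particle serve the tails of several coordinates.

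The approximations used for the upper bound are built from $\widetilde{\mathbb Q}_T$ itself. A computable one is given in the next section.

For univariate states, the order $\log T$ persists under a weaker condition than (A1). It holds, for example, when the maximal correlation of $\mathbf x_s$ and $\mathbf x_t$ is bounded by a summable function of $|t-s|$.

**Proposition 1.** *Let $d=1$. Suppose that, under $\widetilde{\mathbb Q}_T$,*
$$
\operatorname{Var}\sum_t\varphi_t(\mathbf x_t)\le A\sum_t\operatorname{Var}\varphi_t(\mathbf x_t)
$$
*for all $T$ and all bounded measurable $\varphi_t$. Then, for every $\varepsilon\in(0,1/2)$, $N(T,\varepsilon)$ is of exact order $\log T$ as $T\to\infty$.*

See Appendix A.4 for a proof.

## 5 SQMC backward smoothing over long horizons

### 5.1 A linear lower bound

**Proposition 2.** *Assume (A1), and suppose that $\inf G_t\ge w\sup G_t$ for some $w>0$ and all $t$. Then, for any input point sets,*
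$$
\|\widetilde{\mathbb Q}_T^N-\widetilde{\mathbb Q}_T\|_{\mathrm E}\ge\frac12\Big(1-\exp\Big\{-\frac{w(T+1)}{A^2N}\Big\}\Big).
$$

*Proof.* As in Aistleitner and Hinrichs (2016), we look for a box with much mass on its boundary. Let $b_t$ be the largest first coordinate of a particle at time $t$. Define $B^+$ by the constraints $x_{t,1}\le b_t$ and $B^-$ by $x_{t,1}<b_t$, for all $t$. Then $\mathbb P(B^+\setminus B^-)=0$ and $\widetilde{\mathbb Q}_T^N(B^+)=1$. Since $W_t^k\ge w/N$, the kernel $\widehat K_t$ gives every particle probability at least $w/(A^2N)$. Hence $\widetilde{\mathbb Q}_T^N(B^-)\le(1-w/(A^2N))^{n}$, and (1) applies. ∎

### 5.2 A proposal that oversamples the tails

The weights must therefore become very unequal. Consider the probability density
$$
\rho_T(s)=\frac12+\frac1{4\log(n+1)}\Big(\frac1{s+1/n}+\frac1{1-s+1/n}\Big),\qquad s\in[0,1].
$$

**Theorem 3.** *Assume (A1) and (A2). Run SQMC with the state-independent proposal $m_t=\rho^{\otimes d}$ and potentials $G_t=q_t/m_t$, and put $D=\max_{t\le T}D(\mathbf u_t^{1:N})$. Then, for all $T$, $N$ and all input point sets,*
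$$
\|\widetilde{\mathbb Q}_T^N-\widetilde{\mathbb Q}_T\|_{\mathrm E}\le
\begin{cases}
C\,\{D\log(T+2)\}^{1/d}&\text{if }\rho=\rho_T,\\[2pt]
C\,\{D\,(T+1)\}^{1/d}&\text{if }\rho=1.
\end{cases}
$$

See Appendix A.5 for a proof. Suppose that $D=O(N^{-1}(\log N)^{d+1})$, as for the usual QMC point sets. With $\rho_T$, the error then tends to zero as $T\to\infty$ provided that
$$
\frac N{\log T\,(\log\log T)^{d+1}}\to\infty.
$$
By Theorem 2, the condition $N/\log T\to\infty$ is necessary for any method.

For $d=1$ and point sets with $D=O(N^{-1}\log N)$, the two bounds are $O(N^{-1}\log T\log N)$ and $O(N^{-1}T\log N)$. They match Theorem 2 and Proposition 2, respectively, up to the factor $\log N$.

The improvement requires using the plug-in estimate itself. If $N$ equally weighted trajectories are drawn from it, as in full backward sampling, the linear lower bound of Hinrichs (2004) applies already for $q_t\equiv1$.

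## 6 Models without mixing

The assumptions of Gerber and Chopin (2017) are qualitative. Their conditions on the model hold whenever $G_t\equiv1$ and the $m_t$ are smooth and positive on the closed cube. At this level of generality, the sampling bound $N(T,\varepsilon)=O(dT/\varepsilon^2)$ cannot be improved by any power of $T$. For $d=1$, it is nevertheless not of the right order.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$.*

1. *There is an absolute constant $c$ with the following property. For every $d$ and all sufficiently large $T$, some model with $G_t\equiv1$, and with $m_0,\dots,m_T$ positive and infinitely differentiable on the closures of their domains, satisfies*
$$
N(T,\varepsilon)\ge T^{\,1-c/\log\log T}.
$$
2. *For $d=1$, the supremum of $N(T,\varepsilon)$ over all absolutely continuous laws on $\mathcal X^{T+1}$ is $o(T)$.*

See Appendix A.6 for a proof. Part 1 uses the nearly complete graphs of Alon, Moitra and Sudakov (2013), whose edges split into few induced matchings. We turn one side of the graph into trajectories, the other side into boxes, and the matchings into time steps. Part 2 adapts the regularity argument of Ruzsa and Szemerédi (1978) to show that a greedy refinement of the particles stops early.

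## 7 Conclusion

For strongly mixing and uniformly smooth models, the consistency of the SQMC plug-in estimate extends to horizons that are nearly exponential in $N$, provided that the proposal oversamples the tails. No particle approximation is consistent at exponential horizons. With potentials uniformly bounded above and below, the plug-in estimate already fails at linear ones.

Some questions remain. We have not shown that SQMC attains the constant $d/e$, or that the exponent $1/d$ in Theorem 3 is sharp for $d\ge2$. We also have not determined whether part 2 of Theorem 4 extends to $d\ge2$.

## A Proofs

### A.1 Exits from a product set: Proofs of Lemmas 1 and 2

Each $K_t(\mathbf y,\cdot)$ has a density in $[\kappa^{-1},\kappa]$. Hence $\sup\psi_t\le\kappa^2\inf\psi_t$, and $\operatorname{osc}K_t\varphi\le(1-\kappa^{-1})\operatorname{osc}\varphi$ for bounded $\varphi$.

The probability that $t$ is the first time with $\mathbf x_t\notin B_t$ is
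$$
\mathbb E[(\mathbf 1_{B_t^c}\psi_t)(\mathbf x_t)]\ge\kappa^{-3}\lambda(B_t^c)\sup\psi_t.
$$
These probabilities sum to at most one, which gives the first bound of Lemma 1. Since $\psi_{t+1}=K_t\psi_t-K_t(\mathbf 1_{B_t^c}\psi_t)$,
$$
\operatorname{osc}\psi_{t+1}\le(1-\kappa^{-1})\operatorname{osc}\psi_t+\kappa\lambda(B_t^c)\sup\psi_t.
$$
Summing over $t$, with $\operatorname{osc}\psi_0=0$, gives the second bound.

For Lemma 2, let $P_t=\mathbb P(\mathbf x_s\in B_s\text{ for all }s\le t)$ and $P_{-1}=1$. Then $P_{t-1}=\mathbb E\psi_t(\mathbf x_t)$ and $P_{t-1}-P_t=\mathbb E[(\mathbf 1_{B_t^c}\psi_t)(\mathbf x_t)]$. Therefore
$$
|P_t-(1-p_t)P_{t-1}|\le p_t\operatorname{osc}\psi_t,
$$
and Lemma 1 gives $|P_T-\prod_t(1-p_t)|\le\kappa^5\max_tp_t$. By telescoping,
$$
0\le e^{-\Sigma}-\prod_t(1-p_t)\le\sum_tp_t^2\prod_{s<t}(1-p_s)\le\max_tp_t.
$$
This proves the first bound of Lemma 2. The second follows from $\mathbb P(\mathbf x_t\notin B_t\mid\mathbf x_{0:t-1})\ge\kappa^{-2}p_t$. ∎

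### A.2 Backward decomposition: Proof of Theorem 1

For a function $\varphi$ with continuous mixed derivatives on $[0,1]^d$, put $[\varphi]=\sum_{I\subset\{1,\dots,d\}}\sup|\partial_I\varphi|$, where $\partial_I$ differentiates once in each coordinate of $I$. The product rule gives $[\varphi\varphi']\le[\varphi][\varphi']$. The identity
$$
\varphi(\mathbf x)=\sum_I\int_{[0,1]^I}\partial_I\varphi(\mathbf s_I,\mathbf 0)\prod_{i\in I}\mathbf 1\{x_i\ge s_i\}\,d\mathbf s_I,
$$
together with the monotonicity of $\ell$ under inclusion, gives
$$
\|\varphi\mu\|_T\le[\varphi]\,\|\mu\|_T.\tag{2}
$$
The complement of a box $R$, possibly empty, is a disjoint union of at most $2d$ boxes with $\ell\le\lambda(R^c)$. Hence
$$
|\mu(\varphi\mathbf 1_{R^c})|\le2d\,[\varphi]\,\|\mu\|_T\,\{\lambda(R^c)+1/n\}.\tag{3}
$$

Let $\Delta_t=\widehat{\mathbb Q}_t^N-\mathbb Q_t$ and $\eta=\max_t\|\Delta_t\|_T$. With $g=g_{t,\mathbf y}$,
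$$
(\widehat K_t-K_t)\varphi(\mathbf y)=\frac{\Delta_t(g\varphi)-K_t\varphi(\mathbf y)\,\Delta_t(g)}{\widehat{\mathbb Q}_t^N(g)}.
$$
The denominator is at least $1/A$. Moreover $[g]\le C$ and $|K_t(\varphi\mathbf 1_{R^c})|\le\kappa[\varphi]\lambda(R^c)$. Thus (3) yields
$$
\sup|(\widehat K_t-K_t)(\varphi\mathbf 1_{R^c})|\le C\eta\,[\varphi]\,\{\lambda(R^c)+1/n\}.\tag{4}
$$

Fix a box $B=\prod_tB_t$, and put $a_t=\operatorname{osc}\psi_t+\lambda(B_t^c)\sup\psi_t$ and $a_{-1}=0$. Differentiating the formula for $K_t$ in $\mathbf y$ shows that $[K_t\varphi]\le C\lambda(|\varphi|)$ for every bounded measurable $\varphi$. For $t\ge1$, it follows that
$$
[\psi_t]\le C\lambda(\mathbf 1_{B_{t-1}}\psi_{t-1})\le C\sup\psi_t,\qquad[\psi_t-\inf\psi_{t-1}]\le Ca_{t-1}.
$$
Both conclusions also hold for $t=0$ if we set $\psi_{-1}=1$.

The operator $\widehat K_t-K_t$ vanishes on constants. Apply (4) to $\psi_t-\inf\psi_{t-1}$ with $R=\varnothing$, and to $\psi_t$ with $R=B_t$. This gives
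$$
\sup|(\widehat K_t-K_t)(\mathbf 1_{B_t}\psi_t)|\le C\eta\,(a_{t-1}+a_t+1/n).
$$
Finally, with indicators acting as multiplication operators,
$$
\widetilde{\mathbb Q}_T^N(B)-\widetilde{\mathbb Q}_T(B)=\sum_{t=0}^T\widehat K_T\mathbf 1_{B_T}\cdots\widehat K_{t+1}\mathbf 1_{B_{t+1}}(\widehat K_t-K_t)(\mathbf 1_{B_t}\psi_t).
$$
The operators $\widehat K_s\mathbf 1_{B_s}$ do not increase the supremum norm, and $\sum_ta_t\le2\kappa^5$ by Lemma 1. ∎

### A.3 Optimal number of particles: Proof of Theorem 2

For a face $f$, define the tail coordinate $y_{t,f}(\mathbf x)=\mathbb P(\delta_f(\mathbf x_t)\le\delta_f(\mathbf x))$. It is a monotone function of one coordinate of $\mathbf x$, and $y_{t,f}(\mathbf x_t)$ is uniform under $\mathbb P$. The tail coordinates of two opposite faces sum to one.

#### A.3.1 The lower bounds in parts 1 and 2

Choose a face $f_t$ for each $t$, and write $y_t=y_{t,f_t}(\mathbf x_t)$. Call $(s_t,rs_t)$ a *gap* if no particle at time $t$ has its value of $y_{t,f_t}$ in this interval. Given gaps and a set $J$ of times, consider the boxes
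$$
B^+=\{y_t>s_t\text{ for all }t\in J\},\qquad B^-=\{y_t\ge rs_t\text{ for all }t\in J\}.\tag{5}
$$
They satisfy $\nu(B^+\setminus B^-)=0$.

For part 1, take any faces and $r=\min\{2,n^{1/(N+1)}\}$. The interval $[1/(8n),1/8]$ contains $N+1$ disjoint intervals $(s,rs)$, so it contains a gap for every $t$. Choose $J$ with $\sum_{t\in J}s_t\in[1/8,1/4]$. The set $B^+\setminus B^-$ contains the disjoint events
$$
\{s_t<y_t<rs_t\}\cap\{y_u\ge rs_u\text{ for all }u\in J\setminus\{t\}\},\qquad t\in J.
$$
The second event in this intersection has probability at least $1/2$, by a union bound. Conditionally on it, the first has probability at least $\kappa^{-2}(r-1)s_t$. Thus $\mathbb P(B^+\setminus B^-)\ge(r-1)/(16\kappa^2)$. Since $r-1\ge\min\{1,\log n/(N+1)\}$, part 1 follows from (1).

For part 2, fix $r>r_\varepsilon$ and $\alpha\in(0,1/2)$. Let $n$ be large, and suppose that
$$
N/2+1\le(1-2\alpha)\log n/\log r.\tag{6}
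$$
Out of two opposite faces, choose $f_t$ so that at most $N/2$ particles have $y_{t,f_t}<1/2$. By (6), there is a gap inside $[n^{\alpha-1},n^{-\alpha}]$. We have $\sum_{t\le T}s_t\ge n^\alpha$ and $\max_ts_t\le n^{-\alpha}$. So, for any fixed $S>0$, we can choose $J$ with $\sum_{t\in J}s_t=S+o(1)$. Lemma 2 gives
$$
\mathbb P(B^+\setminus B^-)=e^{-S}-e^{-rS}+o(1).
$$
With the best $S$, the error is at least $\Psi(r)-o(1)>\varepsilon$. Hence $N(T,\varepsilon)$ violates (6) for large $T$. Letting $\alpha\downarrow0$ and $r\downarrow r_\varepsilon$ gives the lower bound.

#### A.3.2 The upper bound in part 2

Fix $1<r<r_\varepsilon$ and a small $\sigma>0$ with $\kappa\sqrt\sigma\le1/4$.

*Construction.* Split the core $[\sigma,1-\sigma]^d$ into $\lceil\sigma^{-2}\rceil^d$ cubic cells of side at most $\sigma^2$, and place one particle in each. Split the rest of $\mathcal X$ into layers $L_f$ according to the nearest face, breaking ties in a fixed way.

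Let $m=1+\lceil\log(n/\sigma)/\log r\rceil$. For given $t$ and $f$, the function $F(a)=\mathbb P(\mathbf x_t\in L_f,\ \delta_f(\mathbf x_t)<a)$ is continuous. Choose $0<\theta_1<\dots<\theta_m=\sigma$ with $F(\theta_j)=r^{j-m}F(\sigma)$. In particular $F(\theta_1)\le\sigma/n$. Place a particle $\mathbf z_j$ at distance $\theta_j$ from $f$, with all other coordinates equal to $1/2$. The number of particles at time $t$ is at most
$$
2dm+\lceil\sigma^{-2}\rceil^d=2d\log n/\log r+O(1),\tag{7}
$$
where the last term is bounded in $T$.

Define two rounding maps $\pi_t^+$ and $\pi_t^-$. Both send a core cell to its particle, and both send $\{\mathbf x\in L_f:\delta_f<\theta_1\}$ to $\mathbf z_1$. On $\{\mathbf x\in L_f:\theta_j\le\delta_f<\theta_{j+1}\}$, set $\pi_t^+=\mathbf z_{j+1}$ and $\pi_t^-=\mathbf z_j$. Let $\nu$ be the average of the images of $\widetilde{\mathbb Q}_T$ under $(\pi_t^+)_t$ and $(\pi_t^-)_t$. For a closed box $B=\prod_tB_t$,
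$$
\nu(B)=\tfrac12\{\mathbb P(B^+)+\mathbb P(B^-)\},\qquad B^\pm=\prod_tB_t^\pm,\quad B_t^\pm=(\pi_t^\pm)^{-1}(B_t).
$$
Put $p_t^\pm=\mathbb P(\mathbf x_t\notin B_t^\pm)$. Call $t$ *light* if $p_t\le\sqrt\sigma$, and *heavy* otherwise.

*Light times.* Write $B_t=\{\delta_f\ge c_f\text{ for all }f\}$. Then $c_f\le\kappa p_t\le1/4$, so the particle $\mathbf z_j$ attached to $f$ belongs to $B_t$ exactly when $\theta_j\ge c_f$.

The sets $B_t^+$ and $B_t^-$ agree on the core. They agree on $L_f$ unless $\theta_j<c_f\le\theta_{j+1}$ for some $j$. In that case they exclude from $L_f$ the points with $\delta_f<\theta_j$ and $\delta_f<\theta_{j+1}$, respectively. Therefore
$$
B_t^-\subset B_t^+,\qquad p_t^-\le rp_t^+.\tag{8}
$$
Let $Z_t$ be the union of:

- the core cells that meet both $B_t$ and $B_t^c$;
- the sets $\{\mathbf x\in L_f:\delta_f<\theta_1\}$;
- the sets $\{\mathbf x\in L_f:\delta_{f'}<c_{f'}\}$ with $f'\ne f$.

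Outside $Z_t$ we have $\mathbf 1_{B_t^-}\le\mathbf 1_{B_t}\le\mathbf 1_{B_t^+}$. A constraint can cut a core cell only if $c_f>\sigma$, and the cells it cuts have total volume at most $2\sigma^2\le2\sigma c_f$. A set of the second kind has probability at most $\sigma/n$. A set of the third kind has volume at most $\sigma c_{f'}$. Consequently
$$
\zeta_t:=\mathbb P(\mathbf x_t\in Z_t)\le C\sqrt\sigma\,(p_t+1/n).\tag{9}
$$

*Heavy times.* Let $Z_t$ consist of all the layers and all the core cells cut by $B_t$. Outside $Z_t$, the sets $B_t^-$, $B_t$ and $B_t^+$ agree. Since $\zeta_t\le C\sigma$ and $p_t>\sqrt\sigma$, (9) holds again.

*The error.* Let $\Sigma=\sum_tp_t$. Suppose first that $\Sigma\ge\sigma^{-1/4}$. For small $\sigma$, (9) gives $\sum_t\zeta_t\le\Sigma/2$. At every time, $p_t^\pm\ge(p_t-\zeta_t)/r$. By Lemma 2, $\mathbb P(B)$ and $\nu(B)$ are both at most $\exp\{-\sigma^{-1/4}/(2r\kappa^2)\}$.

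Suppose next that $\Sigma<\sigma^{-1/4}$, so that $\sum_t\zeta_t\le C\sigma^{1/4}$. Let $\bar B^\pm$ be obtained from $B^\pm$ by dropping the constraints at heavy times. On trajectories that avoid every $Z_t$,
$$
\big|\tfrac12(\mathbf 1_{B^+}+\mathbf 1_{B^-})-\mathbf 1_B\big|\le\tfrac12(\mathbf 1_{B^+}-\mathbf 1_{B^-})\le\tfrac12(\mathbf 1_{\bar B^+}-\mathbf 1_{\bar B^-}).
$$
The last function is non-negative everywhere, by (8). At light times, $p_t^+\le p_t+\zeta_t\le C\sqrt\sigma$. Let $S$ be the sum of $p_t^+$ over the light times. Lemma 2 and (8) give
$$
|\nu(B)-\mathbb P(B)|\le\tfrac12(e^{-S}-e^{-rS})+Cr\sigma^{1/4}\le\Psi(r)+Cr\sigma^{1/4}.
$$
Since $\Psi(r)<\varepsilon$, some $\sigma$ independent of $T$ makes the error at most $\varepsilon$ in both cases. Now use (7) and let $r\uparrow r_\varepsilon$.

#### A.3.3 Proof of part 3

The upper bound follows from part 2, because $2d\varepsilon/\log r_\varepsilon\to d/e$.

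For the lower bound, let $\gamma_\varepsilon=\liminf_TN(T,\varepsilon)/\log T$, which is finite by part 2. We work along a sequence of horizons attaining this limit, with $N=N(T,\varepsilon)$ and an $N$-particle approximation $\nu$ of error at most $\varepsilon$. Fix $r>1$ and $\alpha\in(0,1/2)$, and put
$$
M=\lfloor(1-2\alpha)\log n/\log r\rfloor,\qquad k=\lfloor N/(2dM)\rfloor+1.
$$

Assign each particle $\mathbf z$ at time $t$ to a face that minimises $y_{t,f}(\mathbf z)$. Some face $f_t$ receives at most $N/(2d)$ particles. The interval $[n^{\alpha-1},n^{-\alpha}]$ contains $M$ disjoint intervals $(s,rs)$. One of them, $(s_t,rs_t)$, contains at most $k-1$ of the values $y_{t,f_t}(\mathbf z)$ of these particles. Choose points $s_t=s_{t,0}<\dots<s_{t,k}=rs_t$ that include all those values. Choose $J$ with $\sum_{t\in J}s_t=1+o(1)$, and write $y_t=y_{t,f_t}(\mathbf x_t)$.

For $1\le j\le k$, let
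$$
E_j=\{y_t>s_{t,j-1}\text{ for all }t\in J\}\setminus\{y_t\ge s_{t,j}\text{ for all }t\in J\}.
$$
These sets are disjoint, and $\sum_j\mathbb P(E_j)=e^{-1}-e^{-r}+o(1)$ by Lemma 2.

Let $U$ be the number of pairs $(t,f)$ with $t\in J$ and $y_{t,f}(\mathbf x_t)<rs_t$. Let $V$ be the number of times that occur in such pairs. A trajectory of particles that lies in $E_j$ has $s_{t,j-1}<y_t<s_{t,j}$ for some $t\in J$. Its particle at that time is then assigned to a face other than $f_t$, which forces $U>V$. Applying (1) to each $E_j$ gives
$$
e^{-1}-e^{-r}\le2\varepsilon k+\nu(U>V)+o(1).\tag{10}
$$

It remains to bound $\nu(U>V)$. Under $\mathbb P$ we have $\mathbb EV\le2dr+o(1)$. The slab $\{y_{t,f}<rs_t\}$ has width at most $\kappa rs_t$, and the slabs of opposite faces are disjoint. Hence $\mathbb P(U>V)\le Cr^2\sum_{t\in J}s_t^2=o(1)$.

Remove each of these slabs from the path space independently with probability $1/2$. The result is a random box whose expected indicator is $2^{-U}$. If instead we remove all the slabs at time $t$ with probability $\theta$, independently over $t\in J$, the expected indicator is $(1-\theta)^V$. The integrals of each of these functions under $\nu$ and under $\mathbb P$ therefore differ by at most $\varepsilon$. For an integer $R\ge2$, it follows that
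$$
\begin{aligned}
2^{-R-1}\,\nu(U>V,\ V\le R)&\le\nu(2^{-V}-2^{-U})\le2\varepsilon+o(1),\\
\tfrac12\,\nu(V>R)&\le\nu\big(1-(1-1/R)^V\big)\le\varepsilon+2dr/R+o(1).
\end{aligned}
$$
Substituting in (10) and letting $T\to\infty$ gives
$$
e^{-1}-e^{-r}\le\frac{\varepsilon\gamma_\varepsilon\log r}{d(1-2\alpha)}+(2^{R+2}+4)\varepsilon+\frac{4dr}R.
$$
Let $\varepsilon\to0$, then $R\to\infty$, then $\alpha\downarrow0$, and finally $r\downarrow1$. We obtain $\liminf_{\varepsilon\to0}\varepsilon\gamma_\varepsilon\ge d/e$. ∎

### A.4 Weak dependence: Proof of Proposition 1

Chebyshev's inequality, applied to the number of times with $\mathbf x_t\notin B_t$, gives $\mathbb P(B)\le A/\sum_tp_t$ for every product set $B$.

The selection of gaps under (6) did not use (A1). Take $S=r^{-1/2}$ in that argument. The boxes (5) then satisfy
$$
\mathbb P(B^+)\ge1-r^{-1/2}-o(1),\qquad\mathbb P(B^-)\le Ar^{-1/2}+o(1).
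$$
For a large fixed $r$, (1) shows that the error exceeds $\varepsilon$. This proves the lower bound.

For the upper bound, let $y$ be the tail coordinate of the face $\{0\}$, and let $\sigma$ be small. Cut its range at the points $\sigma(1+\sigma)^j/n<1/2$ with $j\ge0$, at their reflections about $1/2$, and at $1/2$. This gives $O(\sigma^{-1}\log(n/\sigma))$ cells. The cell containing $y$ has probability at most $\sigma(\min\{y,1-y\}+1/n)$. Round every state to a fixed point of its cell.

The preimage of an interval $B_t$ under this rounding differs from $B_t$ only within the cells of its two endpoints. These have total probability at most $\sigma(p_t+2/n)$. If $\sum_tp_t\le\sigma^{-1/2}$, the error on $B$ is at most $\sqrt\sigma+2\sigma$. Otherwise, $B$ and its preimage both have probability at most $2A\sqrt\sigma$. A small fixed $\sigma$ completes the proof. ∎

### A.5 The forward step: Proof of Theorem 3

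For both choices of $\rho$, the function $1/\rho$ is unimodal and bounded by $2$. It also satisfies
$$
1/\rho(s)\le\Lambda\,(\min\{s,1-s\}+1/n),
$$
with $\Lambda=4\log(n+1)$ for $\rho=\rho_T$, and $\Lambda=n$ for $\rho=1$. Put $\vartheta=2^{d-1}\Lambda D$ and $\eta=\vartheta^{1/d}$. We may assume that $\eta$ is smaller than a constant depending on $d$ and $A$, since otherwise the claim is trivial. By Theorem 1, it suffices to prove $\|\widehat{\mathbb Q}_t^N-\mathbb Q_t\|_T\le C\eta$ for all $t\le T$.

*Weighted discrepancy.* Fix $t\ge1$. For an interval $I\subset[0,1)$, define a signed measure on $\mathcal X$ by
$$
\beta_I(R)=\frac1N\sum_k\frac{\mathbf 1_I(u_t^k)\mathbf 1_R(\mathbf x_t^k)}{\rho^{\otimes d}(\mathbf x_t^k)}-|I|\lambda(R).
$$
For a box $R=\prod_iR_i$, the function $\mathbf 1_R/\rho^{\otimes d}$ is the integral, over $\mathbf w\in\prod_i[0,\sup_{R_i}1/\rho]$, of the indicator of
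$$
\{\mathbf x\in R:\ 1/\rho(x_i)>w_i\text{ for all }i\}.
$$
This set is a box, by unimodality. Its preimage under $\mathbf v\mapsto\mathbf x$ is also a box, because this map acts increasingly on each coordinate. Each $\mathbf w$ thus contributes an error of at most $D$. The range of $\mathbf w$ has volume at most $2^{d-1}\Lambda(\ell(R)+1/n)$. Hence
$$
\|\beta_I\|_T\le\vartheta.\tag{11}
$$

*The error of one step.* Let $\xi(u)$ be the ancestor selected by the input $u$. The map $\xi$ sends Lebesgue measure to $\widehat{\mathbb Q}_{t-1}^N$. For a step function $\zeta:[0,1)\to\mathcal X$, define
$$
\mathcal E_\zeta(R)=\frac1N\sum_k\frac{q_t(\zeta(u_t^k),\mathbf x_t^k)\mathbf 1_R(\mathbf x_t^k)}{\rho^{\otimes d}(\mathbf x_t^k)}-\int_0^1\!\!\int_Rq_t(\zeta(u),\mathbf x)\,d\mathbf x\,du.
$$
We claim that $\|\mathcal E_\xi\|_T\le C\eta$.

If $d=1$, then $\xi$ is non-decreasing, so each set $\{\xi\ge s\}$ is an interval. Moreover,
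$$
\mathcal E_\xi=q_t(0,\cdot)\beta_{[0,1)}+\int_0^1\partial_1q_t(s,\cdot)\,\beta_{\{\xi\ge s\}}\,ds.
$$
The claim follows from (2) and (11).

Let $d\ge2$. The Hilbert curve maps each of the $2^{jd}$ consecutive intervals of length $2^{-jd}$ onto a cube of side $2^{-j}$. Since the Hilbert index of $\xi(u)$ is non-decreasing in $u$, we obtain nested partitions $\mathcal P_j$ of $[0,1)$ into at most $2^{jd}$ intervals. On each interval of $\mathcal P_j$, $\xi$ varies by at most $2^{-j}$ in the maximum norm. Let $\xi_j$ be constant on each interval of $\mathcal P_j$, and equal there to one of the values of $\xi$.

We have $\mathcal E_{\xi_j}=\sum_{I\in\mathcal P_j}q_t(\xi_j(I),\cdot)\beta_I$. By (A2), $[q_t(\mathbf y,\cdot)-q_t(\mathbf y',\cdot)]\le C\|\mathbf y-\mathbf y'\|_\infty$. Therefore (2) and (11) give
$$
\|\mathcal E_{\xi_0}\|_T\le C\vartheta,\qquad\|\mathcal E_{\xi_j}-\mathcal E_{\xi_{j-1}}\|_T\le C2^{j(d-1)}\vartheta.
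$$
Bounding the sum and the integral separately gives
$$
|\mathcal E_\xi(R)-\mathcal E_{\xi_m}(R)|\le C2^{-m}\{2\lambda(R)+|\beta_{[0,1)}(R)|\}.
$$
Thus $\|\mathcal E_\xi\|_T\le C(2^{m(d-1)}\vartheta+2^{-m})$. Choosing $m$ with $2^{-m}\le\eta<2^{1-m}$ proves the claim.

*Normalisation.* Let $\Phi_t(\mu)$ be the probability measure whose density is proportional to $\mathbf x\mapsto\mu(q_t(\cdot,\mathbf x))$, and put $\mu_t=\Phi_t(\widehat{\mathbb Q}_{t-1}^N)$. Its density lies in $[A^{-2},A^2]$. The unnormalised particle measure equals $z\mu_t+\mathcal E_\xi$ for some $z\ge1/A$. Hence
$$
\widehat{\mathbb Q}_t^N-\mu_t=\frac{\mathcal E_\xi-\mathcal E_\xi(\mathcal X)\mu_t}{z+\mathcal E_\xi(\mathcal X)},\qquad\|\widehat{\mathbb Q}_t^N-\mu_t\|_T\le C\eta.\tag{12}
$$
The same bound holds at $t=0$ with $\mu_0=\mathbb Q_0$, by (2) and the version of (11) without the variable $u$.

*Propagation.* We use the Hilbert projective metric $d_H(\mu,\mu')=\operatorname{osc}\log(d\mu/d\mu')$, as in Le Gland and Oudjane (2004). By Birkhoff's (1957) theorem, a kernel with values in $[A^{-1},A]$ contracts this metric by a factor of at most $\tau=(A^2-1)/(A^2+1)$.

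By (2) and (12), the integrals of $q_t(\cdot,\mathbf x)$ under $\widehat{\mathbb Q}_{t-1}^N$ and $\mu_{t-1}$ differ by at most $C\eta$. Both are at least $1/A$, so $d_H(\mu_t,\Phi_t(\mu_{t-1}))\le C\eta$. Since $\mathbb Q_t=\Phi_t(\mathbb Q_{t-1})$,
$$
d_H(\mu_t,\mathbb Q_t)\le C\eta+\tau\,d_H(\mu_{t-1},\mathbb Q_{t-1}).
$$
Thus $d_H(\mu_t,\mathbb Q_t)\le C\eta$ for all $t\le T$. The two probability densities are bounded by $A^2$, so they differ uniformly by at most $C\eta$. As $\lambda(R)\le\ell(R)$, this gives $\|\mu_t-\mathbb Q_t\|_T\le C\eta$. Together with (12), it completes the proof. ∎

### A.6 Models without mixing: Proof of Theorem 4

#### A.6.1 The lower bound

*The graph.* This step is the geometric construction of Alon, Moitra and Sudakov (2013), in a bipartite form that we verify for completeness. Let $k$ be large, $b=\lfloor k^{1/5}\rfloor$ and $V=\{1,\dots,b\}^k$. Let $\mu$ be the mean of the squared Euclidean distance $|v-w|^2$ over $V^2$. Call $(v,w)$ an *edge* if
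$$
\big||v-w|^2-\mu\big|\le k/2.
$$
The variance of $|v-w|^2$ is at most $kb^4$, so the proportion of non-edges is at most $4k^{-1/5}$.

The number of $z\in\mathbb Z^k$ with $|z|^2\le k$ is at most $(e\sum_{j\in\mathbb Z}e^{-j^2})^k\le5^k$. We can therefore colour $V$ greedily with $5^k$ colours, so that distinct points of the same colour satisfy $|v-v'|^2>k$. Give the edge $(v,w)$ the *label* $(v+w,\text{colour of }v)$. There are at most $(10b)^k$ labels. A label and either endpoint determine the edge.

If $(v,w)$ and $(v',w')$ are distinct edges with the same label, the parallelogram law gives
$$
|v-w'|^2=\tfrac12|v-w|^2+\tfrac12|v'-w'|^2-|v-v'|^2<\mu-k/2.\tag{13}
$$
So $(v,w')$ is not an edge.

Take the largest $k$ with $(10b)^k\le n$. Then $k\to\infty$ and $k=O(\log n/\log\log n)$. By maximality, $n\le(20b)^{k+1}\le e^{c_0k}|V|$ for an absolute constant $c_0$.

*The model.* We describe the first coordinate of the state. The other coordinates are independent and uniform. Identify the labels with distinct times in $\{0,\dots,T\}$. Let $V_t$ be the set of $v$ for which some edge $(v,w)$ has label $t$. For each $t$, choose disjoint non-degenerate closed intervals $I_{t,v}\subset(0,1)$, $v\in V$, placing those with $v\in V_t$ to the right of all the others. Let $\phi_{t,v}$ be a smooth probability density supported in $I_{t,v}$.

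Let $\mathbb P^0$ be the law obtained by drawing $v$ uniformly from $V$, and then drawing the $x_t$ independently from $\phi_{t,v}$. It is a Markov law, because each $x_t$ determines $v$.

Choose smooth partitions of unity $(\chi_{t,v})_{v\in V}$ on $[0,1]$ with $\chi_{t,v}=1$ on $I_{t,v}$. Put $\alpha=n^{-2}$, and define
$$
m_0=\alpha+\frac{1-\alpha}{|V|}\sum_v\phi_{0,v},\qquad
m_t(x,x')=\alpha+(1-\alpha)\sum_v\chi_{t-1,v}(x)\,\phi_{t,v}(x').
$$
These densities are smooth and positive. With $G_t\equiv1$, a step-by-step coupling shows that $\mathbb P$ and $\mathbb P^0$ differ by at most $n\alpha=1/n$ on every event.

*The boxes.* Let $\nu$ be an $N$-particle approximation. Call an edge $(v,w)$ with label $t$ *free* if no particle at time $t$ has its first coordinate in $I_{t,v}$. At most $Nn$ edges are not free. Hence there is a $w$ such that $(v,w)$ is a free edge for a proportion at least
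$$
1-4k^{-1/5}-Nn/|V|^2\tag{14}
$$
of all $v\in V$. Fix this $w$. For each free edge $(v,w)$, with label $t$, impose $x_t\le\max I_{t,v}$ in the box $B^+$ and $x_t<\min I_{t,v}$ in the box $B^-$. Impose no other constraint. Then $\nu(B^+\setminus B^-)=0$.

Consider a trajectory generated under $\mathbb P^0$ from a $v$ for which $(v,w)$ is a free edge. At the label of $(v,w)$, it satisfies the constraint of $B^+$ and violates that of $B^-$.

Let $t$ be the label of another free edge $(v',w)$. If $v\in V_t$, then (13) would show that $(v,w)$ is not an edge. Thus $v\notin V_t$, and $I_{t,v}$ lies to the left of $I_{t,v'}$. The trajectory therefore belongs to $B^+\setminus B^-$.

It follows that $\mathbb P(B^+\setminus B^-)$ is at least (14) minus $1/n$. If $N\le ne^{-2c_0k}/k$, this is $1-o(1)$, and (1) gives an error of at least $1/2-o(1)>\varepsilon$. Since $k=O(\log n/\log\log n)$, part 1 follows. ∎

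#### A.6.2 The upper bound

We use two standard results.

- The empirical measure of $M$ independent samples has expected uniform error $O(\sqrt{v/M})$ over a class of VC dimension $v$, with an absolute implied constant (Vershynin, 2018, Section 8.3). Boxes in $\mathbb R^n$ have VC dimension $2n$.
- The bipartite regularity lemma (Szemerédi, 1978). For every $\eta>0$ there is a $k_0$ such that the sides of any bipartite graph, of sizes $M$ and $J$, can each be partitioned into at most $k_0$ classes, with $\sum|P||P'|\le\eta MJ$ over the pairs $(P,P')$ that are not $\eta$-regular. A pair is $\eta$-regular if any two subsets of relative size at least $\eta$ have edge density within $\eta$ of that of the pair.

Call a pair *good* if it is $\eta$-regular and has density greater than $\eta$. In a good pair, any two subsets of relative size at least $\eta$ are joined by an edge. At most $2\eta MJ$ edges lie outside good pairs.

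By the first result, there are $M=\lceil c_1n/\varepsilon^2\rceil\ge n$ trajectories, with $c_1$ absolute, whose empirical measure $\omega$ is within $\varepsilon/2$ of the target. By absolute continuity, we may take their values at each time to be distinct. Let $R_t(i)\in\{1,\dots,M\}$ be the rank of trajectory $i$ at time $t$.

*Greedy refinement.* Fix an integer $L\ge2$. At each time, split the ranks into $\lceil M/L\rceil$ blocks of at most $L$ consecutive integers. Given the current blocks, let $\nu$ be obtained from $\omega$ by replacing each value with the smallest value in its block. Stop if $\|\nu-\omega\|_{\mathrm E}\le\varepsilon/2$.

Otherwise, choose a box $B$ with $|\nu(B)-\omega(B)|>\varepsilon/2$, and regard its sides as intervals of ranks. A block is *split* if it has ranks both inside and outside the corresponding side. At most two blocks are split at each time. Let $\bar B$ be the box whose sides are the unions of the blocks that meet the sides of $B$.

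A trajectory whose membership of $B$ is changed by the rounding lies in $\bar B$, and has a rank in a split block. There are more than $\varepsilon M/2$ such trajectories. Break every split block into singletons, and repeat.

We show that, for $n$ large in terms of $\varepsilon$ and $L$ only, the procedure stops before completing $J=\lfloor M/L^2\rfloor$ rounds. The resulting $\nu$ is then within $\varepsilon$ of the target, and has at most
$$
\lceil M/L\rceil+2LJ\le3M/L+1
$$
particles at each time. Since $L$ is arbitrary, this proves part 2.

*Counting the rounds.* Suppose that $J$ rounds are completed, with enlarged boxes $\bar B^1,\dots,\bar B^J$. Join trajectory $i$ to round $j$ if $i$ lies in $\bar B^j$. For each trajectory $i$ misclassified in round $j$, choose one time $t$ at which its block is split, and call $(i,j,t)$ a *witness*. Distinct witnesses correspond to distinct edges $(i,j)$.

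A singleton cannot be split, so each pair $(i,t)$ occurs in at most one witness. In every witness, $R_t(i)$ is at distance less than $L$ from an endpoint of $\bar B_t^j$. After reversing all ranks if necessary, more than $\varepsilon MJ/4$ witnesses satisfy
$$
b_t^j-L<R_t(i)\le b_t^j,\qquad b_t^j:=\max\bar B_t^j.
$$
Keep only these. Each pair $(j,t)$ occurs in at most $L$ of them.

Apply the regularity lemma to the graph. Consider a witness $(i,j,t)$ with $(i,j)$ in a good pair $(P,P')$, and put
$$
S=\{i'\in P:R_t(i')\ge R_t(i)+L\},\qquad S'=\{j'\in P':b_t^{j'}\le b_t^j\}.
$$
No edge joins $S$ to $S'$, because $R_t(i')>b_t^{j'}$ for all such $i'$ and $j'$. Hence $|S|<\eta|P|$ or $|S'|<\eta|P'|$.

For given $t$ and $P$, the first alternative holds for at most $\eta|P|+L$ trajectories $i$. Indeed, the trajectory with the $m$-th largest rank in $P$ has $|S|\ge m-L$.

For given $t$ and $P'$, the second alternative holds for at most $\eta|P'|$ rounds $j$. Indeed, all these rounds belong to the set $S'$ of the one with the largest $b_t^j$.

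Summing over times and classes gives
$$
\varepsilon MJ/4\le2\eta MJ+n(\eta M+k_0L)+n\eta JL.
$$
For large $n$ we have $n\le M\le2L^2J$, so
$$
\varepsilon/4\le(2+2L^2+L)\eta+k_0L/J.
$$
Choose $\eta$ so that the first term on the right is less than $\varepsilon/8$. This fixes $k_0$. Since $J\to\infty$ with $n$, we reach a contradiction for all large $n$. ∎
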